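# Specialization without Implicit Sparsity: The Minimax Error of Test-Time Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) refits a model on $k$ neighbors of the test input. Hübotter et al. (2025) bound its error by $O(\sigma^2 s\log(d_1/s)/k)$ when each input activates $s$ of $d_1$ hidden concepts. They assume that TTT finds a solution that is sparse in these concepts, and that the design satisfies a restricted eigenvalue condition. We remove both assumptions for the error averaged over the neighborhood. Suppose that the features preserve inner products up to $\tau$ and that the local target has bounded weights on $s'$ concepts. For noise of constant order, we show that the minimax error of TTT from features and labels alone is

$$\min\left\{\frac{s'4^s}{k},\ \frac1{\sqrt k}\right\}+\tau,$$

up to logarithmic factors in $k$. For fixed sparsity, the fast rate therefore holds on every distribution, with no dependence on $d_1$. We also remove $\log(d_1/s)$ from the original pointwise bound under its own assumptions, and show that no method using only features and labels can satisfy that bound.

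## 1 Introduction

Fine-tuning on the nearest training examples can improve a foundation model even when it has already seen those examples (Hardt & Sun, 2024). Hübotter et al. (2025) explain this through the linear representation hypothesis (LRH). A model stores more concepts than it has dimensions, so one linear head cannot read all of them accurately. Near a given input only a few concepts matter, and a local head can concentrate on these.

Their theorem analyzes least squares under a sparsity constraint in the hidden concept space. A learner who observes only features cannot evaluate this constraint. That TTT nevertheless obeys it is their Hypothesis 3. We ask:

> Can TTT attain a fast rate without being told what the concepts are?

**Setting: The linear representation hypothesis.** An unobserved map $\Phi:\mathcal X\to\mathbb R^{d_1}$ gives each input an $s$-sparse concept vector of norm at most one. The learner observes features $\Psi(x)\in\mathbb R^{d_2}$ and labels with noise level $\sigma$. On a neighborhood, the target $f$ is close to $\langle\Phi(\cdot),w\rangle$ for an $s'$-sparse $w$. Proposition 4 of Hübotter et al. (2025) bounds the squared estimation error at the test point, with probability $1-\delta$, by

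$$O\left(\frac{C_\infty^2s'}{\kappa^2}\left(\frac{\sigma^2\log(d_1/(s'\delta))}{k}+\eta_{\rm mis}\right)\right).\tag{1}$$

Here $s'=\Theta(s)$, $C_\infty$ bounds the activations, $\kappa$ is a restricted eigenvalue, and $\eta_{\rm mis}$ measures misspecification.

We find that **sparsity of the inputs can replace the hypothesis of implicit sparsity, at a cost of order $4^s$.**

- **How? An upper bound (§3).** A head computed from features and labels attains the fast rate on average over the neighborhood. This needs no implicit sparsity, eigenvalue condition, local linearity or expressivity assumption.
- **When? A matching lower bound (§4).** The factor $4^s$ is necessary. Beyond $s\approx\frac14\log_2k$, ordinary norm-constrained TTT is already minimax optimal.
- **Why average? Fixed test points (§5).** With Hypothesis 3, the bound (1) holds with no dependence on $d_1$. Without it, the error at a fixed test point need not tend to zero.

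## 2 Related work

**TTT.** Our model and its motivation come from Hübotter et al. (2025), the closest earlier work. Basu et al. (2023) study retrieval-based learning under local regularity assumptions. Gozeten et al. (2025) analyze TTT for in-context learning, and Wakayama (2026) studies the choice of update steps and directions under a Gaussian process benchmark. These three works do not treat sparsity in an unobserved basis.

**Rotation invariance and the LRH.** Rotation-invariant algorithms can be far from optimal on sparse targets (Ng, 2004; Warmuth et al., 2024; Ghosh et al., 2026). Those lower bounds do not constrain the inputs to be sparse in the unknown basis. Our estimator is rotation invariant, and our bounds quantify how much this constraint helps. Garg et al. (2026) study the dimension needed for linear readouts of concepts to exist, whereas we study the labels needed to learn one. Dictionary learning identifies concepts from sufficiently rich data (Hillar & Sommer, 2015). We allow the concepts to be non-identifiable.

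**Techniques.** We use the random-assignment argument behind the inequalities of Kraft and Hansel. We also use the minimax approach to sample compression of Moran & Yehudayoff (2016), with medians as in Hanneke et al. (2019). Our lower bounds build on the Haar basis, whose extremal role among sparse orthogonal matrices was studied by Cheon & Shader (2000). The slow rate for norm-bounded linear prediction is classical (see Srebro et al., 2010). The new ingredients are an entropy bound over all sparse factorizations of a Gram matrix (Lemma 5) and the construction that matches it.

## 3 *How* well can TTT specialize from features alone?

We keep versions of the first two hypotheses of Hübotter et al. (2025). Appendix A states them formally.

**Hypothesis 1: Features preserve inner products.** On the neighborhood, inner products of features and of concept vectors differ by at most $\tau$. This is stronger than containment of neighborhoods, and it is the form that Hübotter et al. verify in their Appendix C.3. A Gaussian projection of $N$ concept vectors satisfies it with high probability once $d_2\gtrsim\tau^{-2}\log N$. Concepts may thus be superimposed even within one neighborhood.

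**Hypothesis 2: Few concepts determine the local target.** We take $w$ to be $s'$-sparse and add the requirement $\|w\|_2\le1$. Without an eigenvalue condition some such bound is needed, since a rare concept may be absent from the sample.

Our estimator considers every list of sparse vectors that could have produced the observed Gram matrix. It denoises the labels using the sparse linear functions of these lists, and then fits a head to the denoised labels.

**Proposition (informal, see Proposition 2 in the appendix).** *Let $m$ be the rank of the concept vectors of the $k$ neighbors. With high probability, the error of this head on a fresh input from the neighborhood is*

$$O\left(\min\left\{\frac{\sigma^2s^2s'4^s\log^3k}{k},\ \frac{\sigma^2m\log k}{k},\ \frac{\sigma}{\sqrt k}\right\}+\frac{\sigma^2+\log k}{k}+\tau+\text{misspecification}\right).$$

The first entry of the minimum holds for every design, including those with $\kappa=0$. The second permits a comparison with (1). Under the usual restricted eigenvalue condition on the active concepts, each has mean squared activation at least $\kappa$. These means sum to at most one, so $m\le1/\kappa$. The second entry is then at most $\sigma^2\log k/(\kappa k)$. Since $\kappa\le C_\infty^2$, this is no larger than the noise term of (1), up to the factor $\log k$.

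The proof compares two sparse factorizations of the same Gram matrix that agree on a small random set of inputs. Their differences at the other inputs turn out to be nearly orthogonal for most pairs. These differences are $2s$-sparse, and at most $s'4^s$ nearly orthogonal $2s$-sparse vectors can correlate with $w$. Hence the two factorizations give nearly the same prediction at most inputs.

> **Takeaway 1.** Similarities between sparse inputs carry enough information for a fast rate, even when they do not identify the concepts.

## 4 *When* does sparsity help?

A learner who knows $\Phi$ pays only $s'$, up to logarithms, where our bound has $s'4^s$ (Remark 8). This difference is unavoidable.

**Proposition (informal, see Proposition 9 in the appendix).** *For $s\ge3$ and $\sigma\le\sqrt k$, every method that uses only features and labels has worst-case expected error*

$$\Omega\left(\min\left\{\frac{\sigma^2s'4^s}{k},\ \frac{\sigma}{\sqrt k}\right\}+\frac1k+\tau\right).$$

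*This matches the upper bound within a factor $O(\log^5k)$.*

For constant $\sigma$ and $s'=\Theta(s)$, the two entries of the minimum cross at $s=(\frac14+o(1))\log_2k$. Above this threshold, least squares with only a norm constraint attains the minimax rate.

The exponential factor comes from activations of widely varying size. If each concept is either off or on at a common level, and $\tau\le1/(16s)$, the leading term improves to $\sigma^2ss'\log k/k$. Remark 8 proves both statements.

> **Takeaway 2.** In the worst case, sparsity in hidden concepts improves on norm regularization only while $s'4^s$ is below about $\sqrt k/\sigma$.

## 5 *Why* average over the test point?

The bound (1) concerns a fixed test point, while §3 averages over a neighborhood. This change is forced once Hypothesis 3 is removed.

**Proposition (informal, see Proposition 10 in the appendix).** *Under the assumptions of Hübotter et al. (2025), their estimator satisfies (1) with $\log(2/\delta)$ in place of $\log(d_1/(s'\delta))$. Under all their assumptions other than implicit sparsity, every method that uses only features and labels can have constant error at the test point, for arbitrarily large $k$.*

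The first statement is consistent with the minimax bounds of Raskutti et al. (2011), because bounded concept vectors limit how many concepts can be well conditioned at once.

> **Takeaway 3.** No algorithm that sees only local features and labels satisfies Hypothesis 3 on all instances of the model.

## 6 Conclusion

We determined, up to logarithms, the minimax in-distribution error of TTT with hidden sparse concepts. Our estimator uses exhaustive search and takes $s,s',\tau,\sigma$ as inputs. We do not claim that gradient descent attains its fast rate. Finding an efficient estimator and closing the logarithmic gap remain open. The lower bounds also leave room for methods that learn the concepts from data outside the neighborhood.

# Appendices

## A Formal assumptions

Throughout, $C,c>0$ are universal constants and $\|\cdot\|$ is the Euclidean norm. A neighborhood is a set $B\subseteq\mathcal X$ with a probability measure $\mu$. We identify a function with its vector of values on the sample, and write $\|g\|_k^2=\frac1k\sum_i g_i^2$ and $\|g\|_\mu^2=\int g^2\,d\mu$. The matrices $\mathbf\Phi$ and $\mathbf\Psi$ have rows $\Phi(x_i)$ and $\Psi(x_i)$.

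**S1 (Sparse concepts).** For all $x\in B$, $\|\Phi(x)\|_0\le s$ and $\|\Phi(x)\|\le1$.

**S2 (Geometry).** For some $\tau\in[0,1]$ and all $x,x'\in B$,
$$|\langle\Psi(x),\Psi(x')\rangle-\langle\Phi(x),\Phi(x')\rangle|\le\tau.$$

**S3 (Local simplicity).** We fix $w$ with $\|w\|_0\le s'$ and $\|w\|\le1$. With $f_w=\langle\Phi(\cdot),w\rangle$, the misspecification is $\eta=\|f-f_w\|_k^2+\|f-f_w\|_\mu^2$.

**S4 (Data).** The inputs $x_1,\dots,x_k$, with $k\ge2$, are i.i.d. from $\mu$, and $y_i=f(x_i)+\varepsilon_i$. The $\varepsilon_i$ are independent of each other and of the inputs. For some $\sigma>0$ and all real $t$, $\mathbb Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$.

Other norm bounds in S1 and S3 reduce to these by rescaling.

**Retrieval.** Suppose that TTT retrieves the training points in the test point's cell of a fixed partition. Conditionally on the cell and on $k$, S4 holds and $\|\hat f-f\|_\mu^2$ is the excess test error.

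Such cells can be chosen comparable to balls in feature space. Call a point *dense* if its ball of radius $\rho$ has probability at least $p$. Take a maximal family of dense centers at pairwise distances greater than $2\rho$, and assign every point within $2\rho$ of a center to its nearest center. These cells cover all dense points. Each has probability at least $p$ and diameter at most $4\rho$.

**Definition 1 (Estimator).** Let $K=\mathbf\Psi\mathbf\Psi^\top$. An *explanation* at tolerance $\tau$ is a list of $s$-sparse vectors $\phi_1,\dots,\phi_k$ of norm at most one, in any dimension, such that $|\langle\phi_i,\phi_l\rangle-K_{il}|\le\tau$ for all $i,l$. Put

$$\mathcal F=\big\{(\langle\phi_i,u\rangle)_{i\le k}:\ \phi\text{ an explanation at tolerance }\tau,\ \|u\|_0\le s',\ \|u\|\le1\big\}.$$

Without using the labels, choose a finite nonempty $\mathcal G\subset\mathbb R^k$ that minimizes

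$$J(\mathcal G)=\sup_{g\in\mathcal F}\min_{g'\in\mathcal G}\|g-g'\|_k^2+\frac{\sigma^2\log|\mathcal G|}{k}$$

up to an additive $1/k$. Then take

$$\hat g\in\arg\min_{g\in\mathcal G}\|g-y\|_k,\qquad \hat v\in\arg\min_{\|v\|\le1}\|\mathbf\Psi v-\hat g\|_k,$$

choosing the minimizer $\hat v$ of least norm.

## B Proofs

### B.1 The upper bound

**Proposition 2.** *Assume S1–S4. Let $m=\operatorname{rank}\mathbf\Phi$ and*

$$\Gamma=\min\left\{\frac{\sigma^2s^2s'4^s\log^3k}{k},\ \frac{\sigma^2m\log k}{k},\ \frac{\sigma}{\sqrt k}\right\}.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\langle\Psi,\hat v\rangle-f\|_\mu^2\le C\left(\Gamma+\frac{\log(k/\delta)+\sigma^2\log(2/\delta)}{k}+\tau+\eta\right).$$

*Proof.* We use the lemmas of Appendices B.2 and B.3.

**Step 1: Size of the cover.** Apply Lemma 5, and Lemma 6 with $t^2=1/k$ and with $t^2=\sigma/\sqrt k$. The best of the three covers gives
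$$J(\mathcal G)\le C(\Gamma+\tau+1/k).$$

**Step 2: Denoising.** Condition on the inputs, and let $g_0\in\mathcal G$ be nearest to $f$. The true concept vectors form an explanation, so $f_w\in\mathcal F$ and $\|g_0-f\|_k^2\le2\eta+2J(\mathcal G)$.

Put $\ell=\log(2|\mathcal G|/\delta)$. By a union bound, with probability at least $1-\delta/2$,
$$\tfrac1k\langle\varepsilon,g-g_0\rangle\le\sigma\|g-g_0\|_k\sqrt{2\ell/k}\qquad\text{for all }g\in\mathcal G.$$
Since $\|\hat g-g_0\|_k\le2\|\hat g-f\|_k$, optimality of $\hat g$ gives
$$\|\hat g-f\|_k^2\le\|g_0-f\|_k^2+4\sigma\|\hat g-f\|_k\sqrt{2\ell/k}.$$
Consequently,
$$\|\hat g-f\|_k^2\le2\|g_0-f\|_k^2+\frac{32\sigma^2\ell}{k}\le C\left(\eta+J(\mathcal G)+\frac{\sigma^2\log(2/\delta)}k\right).\tag{2}$$

**Step 3: Comparison with a fixed head.** By S2 and Lemma 3, there is a $v^\circ$, independent of the sample, with $\|v^\circ\|\le1$ and $|\langle\Psi,v^\circ\rangle-f_w|\le\sqrt\tau$ on $B$. Optimality of $\hat v$ gives
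$$\|\mathbf\Psi(\hat v-v^\circ)\|_k\le2\|\hat g-\mathbf\Psi v^\circ\|_k\le2\big(\|\hat g-f\|_k+\sqrt\eta+\sqrt\tau\big).\tag{3}$$

**Step 4: A fresh input.** S1 and S2 imply $\|\Psi(x)\|^2\le2$. By Lemma 7 and $\|\hat v-v^\circ\|\le2$, with probability at least $1-\delta/2$,
$$\|\langle\Psi,\hat v-v^\circ\rangle\|_\mu^2\le2\|\mathbf\Psi(\hat v-v^\circ)\|_k^2+\frac{80\log(16k/\delta)}k.$$
Combine this with Step 1, (2), (3) and $\|\langle\Psi,v^\circ\rangle-f\|_\mu\le\sqrt\tau+\sqrt\eta$. ∎

### B.2 Entropy of sparse explanations

**Lemma 3 (Transfer of heads).** *Let $(a_i)$ and $(b_i)$ be families in finite-dimensional Euclidean spaces with $|\langle a_i,a_l\rangle-\langle b_i,b_l\rangle|\le\tau$ for all $i,l$. For every $\|u\|\le1$ there is $\|v\|\le1$ with $|\langle a_i,u\rangle-\langle b_i,v\rangle|\le\sqrt\tau$ for all $i$.*

*Proof.* Suppose first that there are $n$ indices. For $\lambda\in\mathbb R^n$,
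$$\sum_i\lambda_i\langle a_i,u\rangle\le\Big\|\sum_i\lambda_ia_i\Big\|\le\Big\|\sum_i\lambda_ib_i\Big\|+\sqrt\tau\,\|\lambda\|_1.$$
The right side is the support function of the compact convex set $\{(\langle b_i,v\rangle)_i:\|v\|\le1\}+[-\sqrt\tau,\sqrt\tau]^n$. This set therefore contains $(\langle a_i,u\rangle)_i$. Compactness of the unit ball extends the claim to infinite families. ∎

**Lemma 4 (Counting by signs).** *Let $\|u\|_0\le s'$, $\|u\|\le1$ and $\gamma\ge0$. Suppose that $h_1,\dots,h_n$ are $t$-sparse, that $\langle h_i,u\rangle>\gamma$ for all $i$, and that $\langle h_i,h_l\rangle\le\gamma^2$ for $i\ne l$. Then $n\le s'2^{t-1}$.*

*Proof.* We may rescale $u$ to have norm one. Let $S$ be its support, and assign an independent uniform sign to each coordinate outside $S$. Say that $h_i$ *conforms* if all its nonzero entries outside $S$ have the assigned signs. It has at most $t-1$ such entries, so it conforms with probability at least $2^{1-t}$.

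If distinct $h_i,h_l$ both conform, their restrictions to $S$ have inner product at most $\langle h_i,h_l\rangle\le\gamma^2$. The projections of these restrictions onto $u^\perp\cap\mathbb R^S$ then have negative inner product. A space of dimension $d$ contains at most $d+1$ vectors with pairwise negative inner products. Hence at most $s'$ vectors conform, and taking expectations gives $n2^{1-t}\le s'$. ∎

**Lemma 5 (Sparse cover).** *For every $K$, the set $\mathcal F$ has an $\ell_\infty$-cover of radius $2\sqrt{\tau+2/k}+2/k$ and log-cardinality at most $Cs^2s'4^s\log^3k$.*

*Proof.* Put $D=s'4^s$. If $D>k$, a grid of mesh $1/k$ in $[-1,1]^k$ suffices. Assume $D\le k$, so that $k\ge4$ and $s,s'\le k$.

**Step 1: Rounding.** An explanation uses at most $sk$ coordinates, so we may place it and $u$ in $\mathbb R^{sk}$. Round all entries toward zero to multiples of $k^{-2}$. Norms and supports do not grow, and each vector moves by at most $1/k$. Each inner product thus moves by at most $2/k$.

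Let $Q$ be the set of rounded $s$-sparse vectors in the unit ball. Then
$$|Q|\le\big(sk(2k^2+1)\big)^s\le k^{5s},$$
and likewise there are at most $k^{5s'}$ rounded vectors $u$. Put $\theta=\tau+2/k$, and call $\phi\in Q^k$ *admissible* if it is an explanation at tolerance $\theta$. It suffices to cover, with radius $2\sqrt\theta$, the vectors $(\langle\phi_i,u\rangle)_i$ for admissible $\phi$ and rounded $u$.

**Step 2: Messages.** Put $\epsilon=1/(9D)$ and $L=\lceil7s\epsilon^{-1}\log k\rceil$. A *message* is a list of $L$ pairs $(l,\phi_l)$ taken from some admissible $\phi$. There are at most $k^{6sL}$ messages. For each message, fix one admissible list that agrees with it, and call this list its *decoding*.

Fix an admissible $\phi$ and a rounded $u$. A decoding $\phi'$ *errs at $i$* if $|\langle\phi_i'-\phi_i,u\rangle|>2\sqrt\theta$. Steps 3 and 4 show that for every probability measure $\nu$ on $[k]$, some decoding errs on a set of $\nu$-mass at most $1/3$.

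**Step 3: Choosing the message.** For $i\in[k]$ and $q\in Q$, let
$$R(i,q)=\{l\in[k]:|\langle q,\phi_l\rangle-K_{il}|>\theta\}.$$
Together with the singletons, these are at most $k^{7s}$ sets. A list of $L$ independent draws from $\nu$ misses a given set of mass greater than $\epsilon$ with probability less than $k^{-7s}$. Some list $I$ therefore meets all of these sets that have mass greater than $\epsilon$.

Let $\phi'$ be the decoding of $((l,\phi_l))_{l\in I}$. It is admissible and agrees with $\phi$ on $I$, so $R(i,\phi_i')$ is disjoint from $I$. Hence
$$\nu(R(i,\phi_i'))\le\epsilon\qquad\text{for every }i.\tag{4}$$
Let $E$ be the set where $\phi'$ errs. It is also disjoint from $I$, so each of its points has mass at most $\epsilon$.

**Step 4: Bounding the errors.** Draw an arrow $i\to l$ if $l\in R(i,\phi_i')$. For every $U\subseteq E$, (4) gives
$$\sum_{l\in U}\nu(l)\,\nu\{i\in U:i\to l\}\le\epsilon\,\nu(U).$$
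If $\nu(U)>0$, some $l\in U$ thus has in-neighbors in $U$ of total mass at most $\epsilon$. Starting from $U=E$, repeatedly select such an $l$ and delete it together with its in-neighbors and out-neighbors. Each round deletes mass at most $3\epsilon$. We obtain at least $\nu(E)/(3\epsilon)$ indices, with no arrow between any two.

For distinct selected $i,l$, all four numbers
$$\langle\phi_i,\phi_l\rangle,\quad\langle\phi_i',\phi_l'\rangle,\quad\langle\phi_i',\phi_l\rangle,\quad\langle\phi_i,\phi_l'\rangle$$
lie within $\theta$ of $K_{il}$. The first two do so by admissibility, and the last two because there is no arrow. The $2s$-sparse vectors $h_i=\pm(\phi_i'-\phi_i)$ therefore satisfy $|\langle h_i,h_l\rangle|\le4\theta$. Choose the signs so that $\langle h_i,u\rangle>2\sqrt\theta$. By Lemma 4, at most $D$ indices were selected. Thus $\nu(E)\le3\epsilon D=1/3$.

**Step 5: Taking medians.** By the minimax theorem for finite games, there is a distribution over messages whose decoding errs at each fixed $i$ with probability at most $1/3$. Draw $T$ independent messages, where $T$ is the least odd integer above $18\log k$. By Hoeffding's inequality, a majority err at $i$ with probability at most $e^{-T/18}<1/k$.

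For some $T$ messages, the median of the decoded values $\langle\phi_i',u\rangle$ is therefore within $2\sqrt\theta$ of $\langle\phi_i,u\rangle$ for every $i$. This vector of medians is determined by the messages and $u$. There are at most $k^{6sLT+5s'}$ such vectors, which proves the lemma. ∎

**Lemma 6 (Ellipsoidal cover).** *Under S1 and S2, for every $t>0$, the set $\mathcal F$ has a $\|\cdot\|_k$-cover of radius $\sqrt{2\tau}+2t$ and log-cardinality at most $\min\{2/t^2,\ m\log_+(3/t)\}$.*

*Proof.* The Gram matrix of any explanation is entrywise within $2\tau$ of $\mathbf\Phi\mathbf\Phi^\top$. By Lemma 3, $\mathcal F$ lies within $\sqrt{2\tau}$ of the ellipsoid $\{\mathbf\Phi u:\|u\|\le1\}$. Its semi-axes $a_1,\dots,a_m$ in $\|\cdot\|_k$ satisfy $\sum_ja_j^2\le1$.

Dropping the axes shorter than $t$ costs at most $t$. The remaining ellipsoid contains the ball of radius $t$ in its span. By comparison of volumes, it has a $t$-net of size at most $\prod_{a_j\ge t}(3a_j/t)$. Now use $a_j\le1$, and $\log(3x)\le2x^2$ for $x\ge1$. ∎

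### B.3 Concentration and special cases

**Lemma 7.** *Let $\psi_1,\dots,\psi_k$ be i.i.d. with $\|\psi_i\|^2\le2$. Put $\Sigma=\mathbb E\psi_1\psi_1^\top$ and $\hat\Sigma=\frac1k\sum_i\psi_i\psi_i^\top$. With probability at least $1-\delta$,*
$$\Sigma\preceq2\hat\Sigma+\lambda I,\qquad\lambda=20\log(8k/\delta)/k.$$

*Proof.* We use Theorem 7.7.1 of Tropp (2015). For independent centered symmetric matrices $X_i\preceq I$, any $V\succeq\sum_i\mathbb EX_i^2$ with operator norm $v$, and $t\ge\sqrt v+1/3$, it states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{v}\exp\left(-\frac{t^2/2}{v+t/3}\right).$$

The lemma is trivial if $\lambda\ge2$, so assume $b:=2/\lambda>1$. Let $\zeta_i=(\Sigma+\lambda I)^{-1/2}\psi_i$, $A=\mathbb E\zeta_1\zeta_1^\top$ and $X_i=A-\zeta_i\zeta_i^\top$. Then $X_i\preceq A\preceq I$, $\operatorname{tr}A\le b$ and $\mathbb EX_i^2\preceq bA$.

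Obtain $A'$ from $A$ by raising one largest eigenvalue to one, and take $V=kbA'$. Then $v=kb$ and $\operatorname{tr}V/v\le1+b\le2k$. The choice $t=k/2$ is allowed, because $k>20$ and $b<k/20$. The failure probability is at most $8ke^{-3k/(28b)}\le\delta$. Outside this event, $\Sigma-\hat\Sigma\preceq\frac12(\Sigma+\lambda I)$. ∎

**Remark 8 (Three variants).**

*(a) Plain TTT.* Let $\tilde v$ minimize $\|\mathbf\Psi v-y\|_k$ over the unit ball. Then
$$\|\mathbf\Psi\tilde v-f\|_k^2\le\|\mathbf\Psi v^\circ-f\|_k^2+4\|\mathbf\Psi^\top\varepsilon\|/k,\qquad\mathbb E\|\mathbf\Psi^\top\varepsilon\|\le\sigma\sqrt{2k}.$$
By Lemma 7, the expected error is $O(\sigma/\sqrt k+\log k/k+\tau+\mathbb E\eta)$.

*(b) Known concepts.* If $\mathcal F$ is built from the true explanation alone, only $sk$ coordinates matter. It then has a $k^{-1/2}$-cover of size at most $(3sk^{3/2})^{s'}$, so $\Gamma$ can be replaced by $\sigma^2s'\log(sk)/k$.

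*(c) Discrete activations.* Suppose that all activations lie in a known $\gamma$-separated set, where $\gamma\le1$ and $\tau\le\gamma^2/16$, and restrict explanations accordingly. Let $g\in\mathbb R^k$ list the activations of one concept in an explanation. Lemma 3 gives $\|v\|\le1$ with $\|g-\mathbf\Psi v\|_\infty\le\gamma/4$.

Run the perceptron from $v'=0$: while some $i$ has $|\langle\Psi(x_i),v'\rangle-g_i|\ge\gamma/2$, add $\pm(\gamma/8)\Psi(x_i)$ to $v'$, with the sign that moves this prediction toward $g_i$. Each update lowers $\|v'-v\|^2$ by at least $\gamma^2/32$. At termination, rounding $\mathbf\Psi v'$ recovers $g$. There are thus at most $(2k+1)^{32/\gamma^2}$ possible vectors $g$.

Choosing $s'$ of them and a $k^{-1/2}$-net of coefficients shows that $\Gamma$ can be replaced by $\sigma^2s'\gamma^{-2}\log k/k$. For activations in $\{0,s^{-1/2}\}$, this is $\sigma^2ss'\log k/k$.

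### B.4 The lower bound

Both remaining propositions use Haar vectors. Take a complete binary tree with $M=2^t$ leaves and one coordinate for each internal node. For a leaf $a$, let $z_a$ have entry $\pm2^{j/2}$ at its ancestor of depth $j\in\{0,\dots,t-1\}$, with the sign indicating which subtree contains $a$. All other entries are zero. Since $\sum_{i<j}2^i-2^j=-1$,

$$\|z_a\|_0=t,\qquad\|z_a\|^2=M-1,\qquad\langle z_a,z_{a'}\rangle=-1\quad(a\ne a').\tag{5}$$

**Proposition 9.** *Let $s\ge3$, $s'\ge1$, $k\ge2$, $0<\sigma\le\sqrt k$ and $\tau\in[0,1]$. Let $\mathcal R$ be the minimax value of $\mathbb E\|\hat f-f\|_\mu^2$ over instances of S1–S4 with $f=f_w$ and arbitrary $d_1,d_2$. The predictor may use the labeled sample, $\mu$ and $\Psi$, but not $\Phi$. Then*

$$c\,\mathcal R_0\le\mathcal R\le C\,\mathcal R_0\log^5k,\qquad\mathcal R_0=\min\left\{\frac{\sigma^2s'4^s}{k},\frac{\sigma}{\sqrt k}\right\}+\frac1k+\tau.$$

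*The first two terms of the lower bound hold even if $\Psi=P\Phi$ for an orthogonal matrix $P$.*

*Proof.* For the lower bound we take Gaussian noise of variance $\sigma^2$.

**Step 1: Assouad's argument.** Consider a family of instances with the same $\mu$ and $\Psi$. Suppose that the values $f(x)\in\{0,\Delta\}$ can be chosen freely on a finite set $U$, and that switching one value changes the law of the sample by at most $1/2$ in total variation. Since $a^2+(a-\Delta)^2\ge\Delta^2/2$ for every $a$, the risk averaged over the family is at least
$$\mu(U)\Delta^2/8.\tag{6}$$

**Step 2: Vectors that can be switched independently.** Let $M=2^t$ with $0\le t\le s-3$. Take coordinate vectors $e_0$, $q_a$ and $r_{ab}$ for $a,b\in[M]$. Take also one family $(z_a)$ as in (5), and a further copy $(z_b^{(a)})_b$ for each $a$. All of these use disjoint sets of coordinates. Define

$$p_{ab}=e_0+z_a+\sqrt M\,q_a+\sqrt2\,M\,r_{ab},\qquad p'_{ab}=2\sqrt M\,q_a+\sqrt{2M}\,z_b^{(a)}.$$

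Both vectors are $s$-sparse and have squared norm $2M^2+2M$. By (5), vectors with different first indices are orthogonal, whether primed or not. For $b\ne b'$,

$$\langle p_{ab},p_{ab'}\rangle=\langle p_{ab},p'_{ab'}\rangle=\langle p'_{ab},p'_{ab'}\rangle=2M.$$

Choosing either $p_{ab}$ or $p'_{ab}$, separately for each $(a,b)$, therefore never changes the Gram matrix. It does change the coordinate along $e_0$.

**Step 3: The main term.** Take $j\le s'$ copies of this construction on disjoint coordinates, and normalize all vectors. This gives $n=j4^t$ inputs, on which we let $\mu$ be uniform, and $2^n$ concept maps with the same Gram matrix. Let $\Psi$ be one of these maps. Each concept map $\Phi$ then satisfies $\Psi=P\Phi$ for some orthogonal $P$.

The available values of $n$ run from $1$ to $s'4^{s-3}$, with consecutive ratios at most four. We can thus choose
$$n_0/4\le n\le n_0,\qquad n_0=\min\{s'4^{s-3},\ \sqrt k/\sigma\}.$$

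Let $w$ be a nonnegative multiple of the sum of the $j$ copies of $e_0$. The target is zero on primed vectors and equals a common value $\Delta$ on the others. Any $\Delta^2\le1/(4n)$ is attainable with $\|w\|\le1$. Since $n\le\sqrt k/\sigma$, we may take $\Delta^2=\sigma^2n/(4k)$.

Switching one input gives Kullback–Leibler divergence $k\Delta^2/(2n\sigma^2)=1/8$. Pinsker's inequality and (6) yield $\mathcal R\ge\sigma^2n_0/(128k)$.

**Step 4: The other terms.** Take two inputs with $\Phi=\Psi$ equal to $e_1$ and $e_2$, give the first mass $1/(2k)$, and let $w\in\{0,e_1\}$. The first input is absent from the sample with probability at least $1/2$. Hence (6) gives $\mathcal R\ge1/(16k)$.

Next take $2k$ equally likely inputs, with $\Psi(i)=e_i$ and $w=e_0$. For each $i$, let $\Phi(i)$ be either $e_i$ or $\sqrt{1-\tau}\,e_i+\sqrt\tau\,e_0$. Every choice satisfies S2, and each input is absent with probability at least $1/2$. Hence (6) gives $\mathcal R\ge\tau/8$.

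**Step 5: Matching.** Integrate the tail bound of Proposition 2. The resulting term $\sigma^2/k$ is at most $\mathcal R_0$, because $\sigma\le\sqrt k$. If $4^s\le k$, then $s\le\log k$ and $\Gamma\le C\mathcal R_0\log^5k$. If $4^s>k$, the inequality $\sigma/\sqrt k\le\sigma^2+1/k$ gives $\Gamma\le\sigma/\sqrt k\le\mathcal R_0$. ∎

### B.5 Fixed test points

We recall the parts of the setting of Hübotter et al. (2025) that are needed here.

- The neighbors and the test point $x^\star$ are fixed, and $\Psi=P\Phi$ on them for some matrix $P$.
- Concept vectors are $s$-sparse, with Euclidean norm at most $C_2$ and entries at most $C_\infty$ in absolute value. The noise is as in S4.
- The set $\mathcal W$ of $s'$-sparse vectors in the row space of $P$ contains a $\tilde w$ with $\|\mathbf\Phi\tilde w-f\|_k^2\le2\eta_{\rm mis}$.
- Every $2s'$-sparse $u$ in that row space satisfies $\|\mathbf\Phi u\|_k^2\ge\kappa\|u\|^2$.

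Their implicit sparsity assumption says that TTT predicts $\langle\Phi(x^\star),\hat w\rangle$, where $\hat w$ minimizes $\|\mathbf\Phi u-y\|_k$ over $u\in\mathcal W$.

**Proposition 10.**

*(a) In this setting, with probability at least $1-\delta$,*
$$\langle\Phi(x^\star),\hat w-\tilde w\rangle^2\le\frac{32C_2^4\sigma^2\log(2/\delta)}{\kappa^2k}+\frac{16C_2^2\eta_{\rm mis}}{\kappa}.$$

*(b) Let $s\ge2$ and $1\le s'\le2^{s-2}$. There is $\kappa>0$, depending only on $s$, with the following property. For every multiple $k$ of $2^s$ and every predictor that uses only the features and labels, there is an instance on which its squared error at $x^\star$ is at least $1/24$ with probability at least $1/2$. In this instance $P$ is orthogonal, $C_2=1$, and the target is exactly $1$-sparse.*

One may always take $C_2^2\le sC_\infty^2$, and $\kappa\le C_2^2$ unless $\mathcal W=\{0\}$. For $s'=\Theta(s)$, part (a) therefore implies (1) with $\log(2/\delta)$ in place of $\log(d_1/(s'\delta))$.

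*Proof of (a).* Put $u=\hat w-\tilde w$ and $Z=\mathbf\Phi^\top\varepsilon/k$. Optimality of $\hat w$ gives
$$\|\mathbf\Phi u\|_k^2\le2\sqrt{2\eta_{\rm mis}}\,\|\mathbf\Phi u\|_k+2\|u\|\|Z\|.$$
Using $\|u\|\le\|\mathbf\Phi u\|_k/\sqrt\kappa$ twice, we obtain
$$\|u\|^2\le16\eta_{\rm mis}/\kappa+8\|Z\|^2/\kappa^2.$$

The coordinate $Z_j$ is subgaussian with variance proxy $\sigma_j^2=\sigma^2\sum_i\Phi_j(x_i)^2/k^2$. Thus $\mathbb E\exp(Z_j^2/(4\sigma_j^2))\le\sqrt2$ whenever $\sigma_j>0$. Put $S=\sum_j\sigma_j^2\le\sigma^2C_2^2/k$. Convexity gives $\mathbb E\exp(\|Z\|^2/(4S))\le\sqrt2$, so $\|Z\|^2\le4S\log(2/\delta)$ with probability at least $1-\delta$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of (b).* Let $M=2^{s-1}$. On two disjoint blocks of coordinates define, for $a\in[M]$,
$$\alpha_a=\frac{e_0+\sqrt M\,e_a}{\sqrt{M+1}},\qquad\beta_a=\frac{\sqrt2\,e_0'+z_a}{\sqrt{M+1}},\qquad\text{and set}\quad\Phi(x^\star)=\frac{\sqrt2\,e_0+e_0'}{\sqrt3}.$$
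These are $s$-sparse unit vectors. Within either family, distinct vectors have inner product $1/(M+1)$. The test vector has the same inner product with all $2M$ of them.

Take $2M$ training inputs, each repeated $k/(2M)$ times. In the first instance, the first $M$ inputs have concept vectors $\alpha_a$, the others have $\beta_a$, and $w=e_0$. In the second instance, the two families are exchanged and $w=e_0'/\sqrt2$.

The two Gram matrices agree, including the test point. Both instances can therefore have the same features, each with an orthogonal $P$. In both, the target is $(M+1)^{-1/2}$ on the first $M$ inputs and zero on the other training inputs. The observations thus have the same law. However, $f(x^\star)$ equals $2/\sqrt6$ in the first instance and $1/\sqrt6$ in the second. Every prediction is at distance at least $1/(2\sqrt6)$ from one of these values, which gives the error bound.

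It remains to check the eigenvalue condition. The $\beta_a$ are $M$ independent vectors in a block of $M$ coordinates. The kernel of the design is therefore spanned by $\sqrt M\,e_0-\sum_{a=1}^Me_a$, which has $M+1$ nonzero entries. By compactness, $\|\mathbf\Phi u\|_k^2$ has a positive minimum $\kappa$ over $M$-sparse unit vectors. This minimum depends only on $s$, and $2s'\le M$. ∎
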